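# A Short Proof of the Characterization of the Itakura–Saito Distance for the Pseudo Exponential Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short proof of a theorem of Takenouchi, Komori and Eguchi: up to a constant factor, the Itakura–Saito distance is the only Bregman $U$-divergence that recovers the true discriminant function from the pseudo exponential model in both orders of its arguments. We differentiate a stationarity condition twice and apply the maximum modulus principle once. No series expansion or independence argument is needed. We use the same holomorphy assumption as the original proof, and we show by an infinitely differentiable counterexample that the statement is false without it.

**Keywords:** Itakura–Saito distance; Bregman divergence; pseudo model; maximum modulus principle

## 1. Introduction

Bregman divergences are defined between positive measures, so they can be used to fit models that are not normalized [1,2]. Takenouchi, Komori and Eguchi [3] studied the pseudo model $\exp(F(\boldsymbol{x})y)$ for binary classification. They showed that minimizing the Itakura–Saito (IS) distance returns the true discriminant function, whichever argument the model occupies. Their main theorem ([3], Theorem 5) states that this property singles out the IS distance among Bregman $U$-divergences. The IS distance can also be characterized by a sufficiency condition [4], which is a different hypothesis.

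The only earlier proof of the theorem known to us is that of [3], Appendix D. It expands a function derived from $U$ in a Laurent series, compares coefficients in one stationarity condition, and substitutes the resulting series into the other. This gives an identity $\sum_{k\ge1}a_kh_k(z)=0$ with explicit rational functions $h_k$. The conclusion $a_k=0$ is drawn from the independence of the $h_k$, which is needed for infinite sums and is asserted there without proof.

In this paper, we firstly replace that argument by a single estimate, $M\le\frac38M$, where $M$ is the maximum modulus of an auxiliary function on an annulus. The stationarity conditions are due to [3], and we derive them again for completeness. Differentiating a functional equation and then examining a point of maximum modulus is the classical idea behind the Herglotz trick for the cotangent ([5], Chapter 11). Secondly, we show that the regularity assumption of the original proof cannot be omitted. For this, we extend a solution from one interval to the next, a standard method for iterative functional equations [6].

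Section 2 fixes the notation. Section 3 states the results, and Section 4 concludes. The complete proof of the theorem is in Appendices A and B. Appendix C contains the counterexample, on which the theorem does not depend.

## 2. Settings

Let $\boldsymbol{x}$ be an input with marginal distribution $r$, and let $y\in\{\pm1\}$ be its label. A discriminant function $F$ defines a pseudo model and a normalized model:

$$q_F(y|\boldsymbol{x})=e^{F(\boldsymbol{x})y},\qquad \bar q_F(y|\boldsymbol{x})=\frac{e^{F(\boldsymbol{x})y}}{e^{F(\boldsymbol{x})}+e^{-F(\boldsymbol{x})}}. \tag{1}$$

Let $U$ be an increasing convex function such that $\xi=(U')^{-1}$ is defined and differentiable on $(0,\infty)$. Then $\xi$ is strictly increasing. The Bregman $U$-divergence [1] is:

$$D_U(p,q;r)=\int r(\boldsymbol{x})\sum_{y=\pm1}d\big(p(y|\boldsymbol{x}),q(y|\boldsymbol{x})\big)\,d\boldsymbol{x}, \tag{2}$$

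where $d(a,b)=U(\xi(b))-U(\xi(a))-a\{\xi(b)-\xi(a)\}$. Since $U'(\xi(a))=a$, we have:

$$\partial_a d(a,b)=\xi(a)-\xi(b),\qquad \partial_b d(a,b)=(b-a)\xi'(b). \tag{3}$$

The IS distance $\mathrm{IS}(p,q;r)$ is the case $U(t)=-\log(-t)$, for which $\xi(z)=-1/z$ and $d(a,b)=\log(b/a)-1+a/b$.

## 3. Itakura–Saito Distance and Pseudo Model

### 3.1. Estimation with the Pseudo Model

**Definition 1.** *The divergence $D_U$ is consistent in both directions if, for an arbitrary function $F_0$ and $p=\bar q_{F_0}$:*

$$F_0=\operatorname*{argmin}_F D_U(p,q_F;r)\quad\text{and}\quad F_0=\operatorname*{argmin}_F D_U(q_F,p;r). \tag{4}$$

We work with the function:

$$G(u)=-\xi(1/u). \tag{5}$$

The IS distance has $G(u)=u$, so our aim is to show that $G''=0$. The following is Lemma 4 of [3], written in terms of $G$.

**Lemma 2.** *If $D_U$ is consistent in both directions, then for all $z>0$:*

$$G'(z)=G'(z^{-1}), \tag{6}$$

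$$G(1+z^2)-G(z)=z^2\left\{G(1+z^{-2})-G(z^{-1})\right\}. \tag{7}$$

**Proof.** See Appendix A. □

### 3.2. Characterization of the Itakura–Saito Distance

**Theorem 3** ([3], Theorem 5). *Let $\xi$ extend holomorphically to $\mathbb{C}\setminus\{0\}$. If $D_U$ is consistent in both directions, then there are constants $\lambda>0$, $c$ and $c_1$ such that:*

$$U(t)=-\lambda\log(c-t)+c_1\quad(t<c),\qquad D_U(p,q;r)=\lambda\,\mathrm{IS}(p,q;r). \tag{8}$$

**Proof.** See Appendix B. □

**Remark 1.** *The hypothesis and the conclusion are those of the proof in [3]. Holomorphy is not displayed in the statement of Theorem 5 there. It is assumed in Lemma 12, from which that theorem is deduced and in which $\xi$ is represented by a Laurent series on $z\ne0$. As in [3], essential singularities at $0$ and $\infty$ are allowed. The conclusion "$U(z)=-\log(-z)$" of [3] is meant up to the constants in Equation (8); see Equations (52) and (53) of that paper.*

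### 3.3. Role of the Regularity Assumption

One may ask whether the theorem remains true when its statement in [3] is read literally, without holomorphy. It does not.

**Proposition 4.** *There is a $C^\infty$ function $U$ on an interval $(-\infty,c)$, with $U'>0$ and $U''>0$, such that $D_U$ is consistent in both directions and is not a constant multiple of the IS distance.*

**Proof.** See Appendix C. □

## 4. Conclusions

We proved the characterization of the IS distance in [3] using only differentiation, the identity theorem and the maximum modulus principle. The two stationarity conditions give a three-term equation for $G''$, whose coefficients are small enough to force $G''=0$. On the positive real axis, the same equation can be solved recursively, and this produces smooth divergences other than the IS distance that are consistent in both directions.

## Appendix

### A. Proof of Lemma 2

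Take constant functions $F_0=\log z$ and $F=\log w$, where $z,w>0$. Then $q_F(\pm1|\boldsymbol{x})=w^{\pm1}$ and $p(\pm1|\boldsymbol{x})=p_\pm$, where $p_\pm=1/(1+z^{\mp2})$. Equations (3) and (5) give:

$$w\,\partial_w D_U(p,q_F;r)=(1-p_+/w)\,G'(w^{-1})-(1-p_-w)\,G'(w), \tag{9}$$

$$w\,\partial_w D_U(q_F,p;r)=w\left\{G(1+z^{-2})-G(w^{-1})\right\}-w^{-1}\left\{G(1+z^2)-G(w)\right\}. \tag{10}$$

By assumption, both expressions vanish at $w=z$. Since $p_+/z=p_-z=1/(z+z^{-1})<1$, the first yields Equation (6). The second yields Equation (7). □

### B. Proof of Theorem 3

The function $G$ is holomorphic on $\mathbb{C}\setminus\{0\}$. By the identity theorem, Equation (6) holds for all complex $z\neq0$, and Equation (7) holds for all complex $z\ne0,\pm i$.

Differentiate Equation (7), use Equation (6) and divide by $2z$:

$$G'(1+z^2)-\frac{G'(z)}{z}=G(1+z^{-2})-G(z^{-1})-\frac{G'(1+z^{-2})}{z^2}.$$

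Do the same once more. All first derivatives cancel, leaving:

$$G''(1+z^2)=\frac{G''(z)}{2z^2}+\frac{G''(1+z^{-2})}{z^6}. \tag{11}$$

Put $k(u)=uG''(u)$. The derivative of Equation (6) reads $k(z^{-1})=-k(z)$, and Equation (11) reads:

$$k(1+z^2)=\frac{1+z^2}{2z^3}\,k(z)+\frac{1}{z^4}\,k(1+z^{-2}). \tag{12}$$

Let $M$ be the maximum of $|k|$ on the annulus $\frac15\le|u|\le5$. By the maximum modulus principle and $|k(u^{-1})|=|k(u)|$, it is attained at a point $u$ with $|u|=5$. Write $u=1+z^2$. Then $4\le|z|^2\le6$, so both $z$ and $1+z^{-2}$ lie in the annulus, and Equation (12) gives:

$$M\le\frac5{16}M+\frac1{16}M=\frac38M.$$

Hence $M=0$, and $G''$ vanishes identically by the identity theorem.

Thus $G(u)=\lambda u-c$, *i.e.*, $\xi(z)=c-\lambda/z$. The constants are real and $\lambda>0$, because $\xi$ is real and strictly increasing on $(0,\infty)$. Inverting $\xi$ gives $U'(t)=\lambda/(c-t)$ for $t<c$. Therefore $U(t)=-\lambda\log(c-t)+c_1$ and $d(a,b)=\lambda\{\log(b/a)-1+a/b\}$. □

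### C. Proof of Proposition 4

*Construction.* Choose a non-zero real $C^\infty$ function $H$ with compact support in $(1,2)$, scaled so that $I=\int_1^2|H''|\le\frac1{10}$. Set $h=H''$ on $[1,2]$, and extend $h$ by:

$$h(1+z^2)=\frac{h(z)}{2z^2}+\frac{h(1+z^{-2})}{z^6}\qquad(z>1). \tag{13}$$

Since $1<1+z^{-2}<2$, this rule extends $h$ from $[1,a]$ to $[1,1+a^2]$ for $a=2,5,26,\ldots$ in turn, and so defines $h$ on $[1,\infty)$. The right-hand side vanishes for $z$ near $1$. Hence $h$ vanishes near $2$, and it is $C^\infty$ by induction.

For $R\ge2$, put $J=\int_2^R|h|$. Equation (13) gives:

$$J\le\int_1^R2z\,|h(1+z^2)|\,dz\le\int_1^R\frac{|h(z)|}{z}\,dz+\int_1^R\frac{2\,|h(1+z^{-2})|}{z^3}\,dz\le\left(I+\frac J2\right)+I.$$

Thus $J\le4I$ for every $R$, and $\int_1^\infty|h|\le5I\le\frac12$.

Define $G$ on $(0,\infty)$ by $G(1)=1$ and:

$$G'(u)=G'(u^{-1})=1+\int_1^uh(v)\,dv\qquad(u\ge1).$$

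Then $G(u)=u+H(u)$ on $[1,2]$, and $G(u)=u$ near $1$ and near $2$. The function $G$ is $C^\infty$, satisfies Equation (6), and has $\frac12\le G'\le\frac32$.

Consequently, $\xi(z)=-G(1/z)$ is an increasing $C^\infty$ diffeomorphism from $(0,\infty)$ onto $(-\infty,c)$, where $c=-G(0+)$ is finite. Let $U$ be a primitive of $\xi^{-1}$, so that $U'>0$ and $U''>0$. If $D_U$ were $\lambda\,\mathrm{IS}$, Equation (3) would give $\xi'(b)=\lambda/b^2$, and $G$ would be affine. This is impossible because $H\neq0$ has compact support in $(1,2)$.

*Stationarity.* Let $\Delta(z)$ be the left-hand side of Equation (7) minus its right-hand side. The two differentiations in Appendix B use only Equation (6). Together with Equation (13), they show that for $z>1$:

$$\left(\frac1{2z}\frac{d}{dz}\right)^2\Delta(z)=h(1+z^2)-\frac{h(z)}{2z^2}-\frac{h(1+z^{-2})}{z^6}=0.$$

So $\Delta$ is an affine function of $z^2$ on $[1,\infty)$. It vanishes near $z=1$, because $G(u)=u$ near $1$ and near $2$, and therefore it vanishes on $[1,\infty)$. Since $\Delta(z^{-1})=-z^{-2}\Delta(z)$, Equation (7) holds for all $z>0$.

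*Global minimality.* Fix $\boldsymbol{x}$, and put $z=e^{F_0(\boldsymbol{x})}$ and $w=e^{F(\boldsymbol{x})}$. The right-hand sides of Equations (9) and (10) are the derivatives, with respect to $\log w$, of the two divergences at this $\boldsymbol{x}$.

By Equation (6), the first equals:

$$\frac{G'(w)}{z+z^{-1}}\left(\frac wz-\frac zw\right),$$

which has the sign of $w-z$. For fixed $w$, the second is strictly decreasing in $z$, because $G$ is strictly increasing. It vanishes at $z=w$ by Equation (7), so it also has the sign of $w-z$.

Thus, at every $\boldsymbol{x}$, both divergences have their unique global minimum at $F(\boldsymbol{x})=F_0(\boldsymbol{x})$. Integration with respect to $r$ gives Equation (4). As for the IS distance itself, the minimizer is unique up to $r$-null sets whenever the minimum is finite. □
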